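# On Nearly Multiplicative Moduli for Commutative Quaternions and Larger Sign Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplication tables of Hamilton's quaternions and of the commutative quaternions differ only in their signs. The best constant in $|xy|\le\mu|x||y|$ is $1$ for the former, $\sqrt2$ for the latter, and $2$ if the signs are discarded. We ask whether a good choice of signs can keep $\mu$ bounded as the number of units grows, and we show that it cannot. Every signing of the table of a group of large order $m$ has $\mu\ge\frac13(\ln\ln m/\ln\ln\ln m)^{1/2}$, which is a quantitative counterpart of Hurwitz's theorem. In the other direction, random signs give $\mu=O((\ln m\ln\ln m)^{1/4})$ on every Latin square, and this is their exact order on $\mathbb Z_2^q$. The same upper bound holds for suitable commutative extensions of the commutative quaternions.

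## 1 Introduction

The commutative quaternions of Segre [19] form the real algebra $\mathbb H$ with basis $1,\mathbf i,\mathbf j,\mathbf k$ and commutative product
$$\mathbf i^2=\mathbf k^2=-1,\quad \mathbf j^2=1,\quad \mathbf{ij}=\mathbf k,\quad \mathbf{jk}=\mathbf i,\quad \mathbf{ki}=-\mathbf j .$$
Up to signs this is the table of the group $\mathbb Z_2^2$, and so is Hamilton's table. The signs decide how the Euclidean modulus behaves. Hamilton's modulus is multiplicative, whereas in $\mathbb H$ we have $|(1+\mathbf j)^2|=\sqrt2\,|1+\mathbf j|^2$.

He, Jiang, Wang and Zhu [11] meet this defect in their study of polynomial optimization over $\mathbb H$. They test their algorithm on the all-ones tensor and remark that the lack of multiplicativity keeps them from computing the optimum. They bound it instead by discarding the signs of the sixteen products of units, which gives the constant $2$. Keeping the signs gives $\sqrt2$ (Proposition 2.2). This leads us to ask how much the signs can save when there are many units.

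Formally, let $G$ be a group of order $m$. A *sign table* $\sigma:G\times G\to\{\pm1\}$ defines a product on $\mathbb R^G$, not necessarily associative, by $e_ge_h=\sigma(g,h)e_{gh}$. We study
$$\mu^*(G)=\min_\sigma\mu(\sigma),\qquad\text{where}\quad\mu(\sigma)=\max_{|x|=|y|=1}|xy| .$$
*Is there a sequence of groups of growing order along which $\mu^*(G)$ stays bounded?*

Sign tables on $\mathbb Z_2^q$ include the Clifford and Cayley–Dickson algebras [1, 16]. By Hurwitz's theorem [12], $\mu=1$ forces $m\in\{1,2,4,8\}$. See [14] for the connection with best rank-one tensor approximation. Hurwitz's theorem says nothing about larger constants. Among particular tables, the Cayley–Dickson algebras have $\mu=\sqrt{m/8}$ for $m\ge8$ [4], and associative tables have $\mu\ge(m/4)^{1/4}$ (Proposition 2.1). We know of no earlier study of the growth of the minimum over all signs.

Upper bounds are available from the theory of random tensors. Boedihardjo's inequality [5] gives $\mu=O(\ln^2m)$ for random signs, and Prochno [17] uses randomly signed cyclic tables to estimate volume ratios. Dai and Wang [7] obtain sharp bounds for independent Gaussian entries. However, a bound through Gaussian entries cannot be of smaller order than $\sqrt{\ln m}$, the size of the largest such entry. The sparse tensor bounds of [15, 20] concern random supports, while our support is fixed.

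We answer the question in the negative. For every group of large order $m$ we prove
$$\frac13\Big(\frac{\ln\ln m}{\ln\ln\ln m}\Big)^{1/2}\le\mu^*(G)\le C(\ln m\,\ln\ln m)^{1/4}.$$
Unboundedness alone can also be extracted from the Gallai and Hales–Jewett theorems [9], at a far slower rate. Our proof avoids them. The upper bound comes from a probability inequality for all Latin squares, which is sharp up to the constant. We do not determine the exact order of $\mu^*(G)$.

Section 2 fixes notation and solves the motivating example. Section 3 proves the probability inequality, and Section 4 proves the lower bound. Section 5 combines the two, constructs commutative examples, and finds the order of $\mu$ for a typical table.

## 2 Preliminaries and the Motivating Example

We write $|\cdot|$ for the Euclidean norm and for cardinality, and $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

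### 2.1 Sign Tables

The number $\mu(\sigma)$ is the maximum over unit vectors of the trilinear form
$$\langle xy,z\rangle=\sum_{g,h\in G}\sigma(g,h)\,x_gy_hz_{gh}.$$
Multiplication by a unit $e_g$ is a signed permutation. Hence $|xy|\le\sum_g|x_g|\,|y|$ and
$$1\le\mu(\sigma)\le\sqrt m .$$
The mean of $|xy|^2$ over independent uniform unit vectors is $1$. Thus $\mu=1$ holds exactly when the modulus is multiplicative.

The next proposition shows that a table with small $\mu$ must be nonassociative. The proofs for this section are in Appendix A.

**Proposition 2.1.** *An associative sign table has $\mu\ge(m/4)^{1/4}$. If it is also commutative, then $\mu\ge\sqrt{m/2}$.*

### 2.2 A Motivating Example: the All-Ones Instance

Let $\mathbb A$ be the algebra of a sign table, and let $\operatorname{Re}$ denote the coordinate at the identity of $G$. The test problem of [11, Section 6] is the case $\mathbb A=\mathbb H$ of
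$$(F)\qquad\max\ \operatorname{Re}\sum_{i,j,l}(x^1_ix^2_j)\,x^3_l\quad\text{s.t.}\quad x^s\in\mathbb A^{n_s},\ |x^s|=1,\ s=1,2,3 .$$

**Proposition 2.2.** *The optimal value of $(F)$ is $\mu(\sigma)\sqrt{n_1n_2n_3}$. For the commutative quaternions it is $\sqrt{2n_1n_2n_3}$.*

**Remark 2.1.** The ratios tabulated in [11] are taken against the bound $2\sqrt{n_1n_2n_3}$, so they cannot exceed $1/\sqrt2\approx0.7071$. The largest one reported there, $0.6941$, is within $2\%$ of this limit.

## 3 Probability Inequality for Randomly Signed Tables

In this section $(g,h)\mapsto gh$ may be any Latin square of order $m\ge3$. Let $V$ be the disjoint union of its rows, columns and symbols, whose $3m$ elements we call *vertices*. A *cell* is a triple consisting of a row $g$, a column $h$ and the symbol $gh$. Two distinct vertices lie in at most one cell.

Fix any set $\mathcal L$ of cells. From now on "cell" means a member of $\mathcal L$. Let $\sigma_\lambda$, $\lambda\in\mathcal L$, be independent uniform signs. We regard a triple $(x,y,z)$ as a function $a:V\to\mathbb R$ and put
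$$a_\lambda=\prod_{v\in\lambda}a_v,\qquad T(a)=\sum_{\lambda\in\mathcal L}\sigma_\lambda a_\lambda,\qquad\|T\|=\max_{|x|=|y|=|z|=1}T(a).$$

We need three lemmas. The first follows from Hoeffding's inequality and a union bound.

**Lemma 3.1.** *Let $\mathcal F\subset\mathbb R^{\mathcal L}$ be a deterministic family of at most $e^t$ vectors, where $t\ge\ln m$. With probability at least $1-2m^{-3}$, every $f\in\mathcal F$ satisfies $|\langle\sigma,f\rangle|\le3\sqrt t\,|f|$.*

The other two lemmas show that few vertex sets carry many cells. Counting sets through small generating sets follows the work on random Cayley graphs of Green [10] and of Conlon, Fox, Pham and Yepremyan [6]. The merging argument below is close to the construction of trees with few colours in [6].

Let $\mathcal E$ be a set of cells contained in $R\subset V$. A set $S\subset R$ is *closed* if no cell of $\mathcal E$ has exactly two vertices in $S$. A set *generates* $R$ if its smallest closed superset is $R$.

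**Lemma 3.2.** *Suppose $|R|=n\ge1$ and every vertex of $R$ lies in at least $D\ge2$ cells of $\mathcal E$. Then $R$ is generated by at most $C(n/D)\ln D$ vertices.*

*Proof.* For a closed set $S$, let $\Gamma_S$ be the graph on $R\setminus S$ that joins two vertices when they form a cell of $\mathcal E$ with a vertex of $S$. If $S'\supset S$ is closed, each component of $\Gamma_S$ lies either inside $S'$ or inside one component of $\Gamma_{S'}$.

Suppose $\Gamma_S$ has $N\ge4n/D$ components. At least $N/2$ of them have at most $D/2$ vertices. Take such a component $K$ and a vertex $v\in K$. Distinct cells through $v$ share no other vertex, so at least $D/2$ cells of $\mathcal E$ through $v$ miss $K\setminus\{v\}$. These cells also miss $S$, because a cell through $v$ and a vertex of $S$ has its third vertex in $K$. We say that their vertices other than $v$ *serve* $K$. There are at least $D$ of them.

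By averaging, some vertex $u$ serves at least $ND/(2n)$ components. Replace $S$ by the closure of $S\cup\{u\}$. Each component served by $u$ is absorbed into the new set or merged with another component. The number of components therefore falls to at most $N(1-D/(4n))$.

Start from $S=\emptyset$ and $N=n$. After at most $\lceil(4n/D)\ln D\rceil$ steps, fewer than $4n/D$ components remain. The chosen vertices $u$, together with one vertex from each remaining component, generate $R$. Since $n\ge D$, the bound follows. ∎

Call $R\subset V$ a *$(D,M)$-core* if it has a subset $R^0$ of size at most $M$ with the following property: every vertex of $R$ lies in at least $D$ cells that are contained in $R$ and meet $R^0$.

**Lemma 3.3.** *For $D,M\ge2$, the number of $(D,M)$-cores with $n\ge1$ vertices is at most*
$$\exp\Big(Cn\Big(\ln M+\frac{\ln m\,\ln D}{D}\Big)\Big).$$

*Proof.* Fix $t=|R^0|\ge1$. By Lemma 3.2, at most $F=C(n/D)\ln D$ vertices generate $R$ through cells that meet $R^0$. List the vertices of $R$ with those of $R^0$ first. Each core has at least $t!(n-t)!\ge2^{-n}n!$ such lists. A list is determined by three pieces of data.

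- The positions of the generators. There are at most $2^n$ choices.
- The generators themselves. There are at most $(3m)^F$ choices.
- For every other position, the positions of the two vertices from which it is generated. There are at most $n^2$ choices for each of the first $t$ positions. There are at most $tn$ for each later one, since one of the two vertices must then lie in $R^0$.

Hence the number of cores with this value of $t$ is at most
$$\frac{4^n(3m)^Fn^{2t}(tn)^{n-t}}{n!}\le(4e)^n(3m)^F(n/t)^tt^n\le(4e^2M)^n(3m)^F .$$
Summing over $t\le M$ gives the claim. ∎

We can now prove the inequality. The rounding to powers of two is taken from Bilu and Linial [3]. The separation of heavy and light terms goes back to Kahn and Szemerédi [8]. The sampling step is a form of Maurey's empirical method, which is applied to random tensors in [2, 5].

**Theorem 3.1.** *With probability at least $1-1/m$,*
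$$\|T\|\le C(\ln m\,\ln\ln m)^{1/4}.$$

*Proof.* Since $\|T\|\le\sqrt m$ always, we may assume that $m$ is large. Put
$$k=\lceil\log_4m\rceil,\qquad D=\lceil\sqrt{k\ln k}\,\rceil .$$
We show that $\|T\|\le C\sqrt D$. We shall apply Lemma 3.1 to $O(km)$ deterministic families. With probability at least $1-1/m$, its conclusion holds for all of them.

**(1) Rounding.** Let $\mathcal N$ be the set of functions $a:V\to\{\pm2^{-l}:0\le l\le k\}$ with $\sum_va_v^2\le15$. Given unit vectors $x,y,z$, choose for each $v$ the largest $l\le k$ with $|a_v|\le2^{-l}$. Then $4^{-l}\le4a_v^2+4^{-k}$, and these bounds sum to at most $15$. The form $T$ is affine in each coordinate, so we can move the coordinates one at a time to $\pm2^{-l}$ without decreasing it. Thus $\|T\|\le\max_{a\in\mathcal N}T(a)$.

Let $a\in\mathcal N$. A vertex has *level* $l$ if $|a_v|=2^{-l}$. The level of a cell is the largest level of its vertices. Let $U_l$ be the set of vertices of level at most $l$, and put
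$$n_l=|U_l|,\qquad w_v=\sum_{\lambda\ni v}\ \prod_{u\in\lambda\setminus\{v\}}a_u^2,\qquad W_l=\sum_{v\text{ of level }l}w_v .$$
From $\sum_va_v^2\le15$, and because each pair of vertices lies in at most one cell, we get
$$n_l\le15\cdot4^l,\qquad\sum_ln_l4^{-l}\le20,\qquad\sum_lW_l=\sum_vw_v\le113 .\tag{1}$$
Every cell of level $l$ contains a vertex of level $l$, so
$$\sum_{\lambda\text{ of level }l}a_\lambda^2\le4^{-l}W_l .\tag{2}$$
Call $v$ *large* if $a_v^2>k^{-10}$. There are at most $15k^{10}$ large vertices. A cell is *heavy* if it contains a large vertex, and *light* otherwise. All the sets constructed below depend on $a$ but not on $\sigma$.

**(2) Heavy cells.** Start with all vertices and all heavy cells. For $l=k,k-1,\dots,0$, perform two operations.

(i) While some remaining vertex lies in fewer than $D$ remaining cells, delete the first such vertex in a fixed order. Delete these cells too, and *charge* them to that vertex. Let $R_l$ be the set of vertices left when this stops.

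(ii) Delete the remaining vertices of level $l$, together with the set $\mathcal E_l$ of remaining cells through them.

Every heavy cell is either charged or belongs to exactly one $\mathcal E_l$. A vertex is charged with fewer than $D$ cells in total. By the Cauchy–Schwarz inequality and (1),
$$\sum_{\lambda\text{ charged}}|a_\lambda|\le\sum_v|a_v|\sqrt{Dw_v}\le C\sqrt D .$$

We have $R_l\subset U_l$, and $\mathcal E_l$ consists of the heavy cells of level $l$ contained in $R_l$. So the vector $(a_\lambda\mathbf 1_{\lambda\in\mathcal E_l})_\lambda$ is determined by $R_l$ and the values of $a$ on it.

If $n=|R_l|>0$, then $R_l$ is a $(D,15k^{10})$-core and $n\ge D$. Note that $k\ln D/D\le D$. By Lemma 3.3, as $a$ ranges over $\mathcal N$ with $l$ and $n$ fixed, the vector takes at most $e^{CnD}(2k+2)^n\le e^{C'nD}$ values. Also $nD\ge D^2\ge\ln m$. Lemma 3.1, (2), the Cauchy–Schwarz inequality and (1) now give
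$$\sum_l\Big|\sum_{\lambda\in\mathcal E_l}\sigma_\lambda a_\lambda\Big|\le C\sum_l\sqrt{Dn_l4^{-l}W_l}\le C\sqrt D .$$

**(3) Light cells.** A light cell of level $l$ exists only if $4^l\ge k^{10}$. Fix such an $l$. Let $w'_v\le w_v$ be the part of the sum $w_v$ coming from cells whose two other vertices are not large. Put
$$\theta=4^{-l}k^{-3},\qquad Q_l=\{v\in U_l:w'_v\ge\theta\}.$$

First consider the light cells of level $l$ that are not contained in $Q_l$. They satisfy
$$\sum a_\lambda^2\le\sum_{v\in U_l\setminus Q_l}a_v^2w'_v\le15\theta .$$
Their coefficient vector is determined by $U_l$, $Q_l$ and the values of $a$ on $U_l$. By (1) it takes at most $\exp(Ck4^l)$ values. Lemma 3.1 bounds their contribution by $C\sqrt{k4^l\theta}=C/k$. The sum over $l$ is at most $C$.

The coefficient vector of the other light cells of level $l$ is determined by $Q_l$ and the values of $a$ on it. We claim that, for $|Q_l|=n$, the number of possibilities for these data is at most
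$$\exp\big(C(n\ln k+4^lk^{-2})\big).\tag{3}$$

To prove this, let $N=4^lk^{-3}$. Form a random set $S$ by taking each vertex $u$ that is not large, independently, with probability $p_u=\min(1,Na_u^2)$. For such $u$ put
$$b_u=a_u^2/p_u=\max(a_u^2,1/N)\le k^{-7}.$$
For $v\in V$, let $X_v$ be the sum of $b_ub_{u'}$ over the cells $\{u,u',v\}$ with $u,u'\in S$. Then $\mathbb EX_v=w'_v$.

The terms of $X_v$ are independent, because distinct cells through $v$ share no other vertex. A nonconstant term has $p_u<1$ or $p_{u'}<1$, so it is at most $k^{-7}/N=\theta/k$. Hence $\operatorname{Var}X_v\le w'_v\theta/k$. For $v\in Q_l$, Chebyshev's inequality gives $\operatorname{Prob}\{X_v<\theta/2\}\le4/k$.

Let $K=\{v:X_v\ge\theta/2\}$. We have
$$\mathbb E|S|\le15N,\qquad\mathbb E|K|\le226/\theta,\qquad\mathbb E|Q_l\setminus K|\le4n/k .$$
By Markov's inequality, for some $S$ all three cardinalities are at most four times these bounds. We describe $Q_l$ using this $S$.

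- The set $S$ and the values of $a$ on it have at most $\exp(CkN)=\exp(C4^lk^{-2})$ possibilities. They determine $K$.
- The set $Q_l\cap K$ has at most $\sum_{i\le n}\binom{|K|}{i}\le k^{5n}(1+k^{-5})^{|K|}\le k^{5n}\exp(C4^lk^{-2})$ possibilities.
- The set $Q_l\setminus K$ has at most $(3m+1)^{16n/k}\le e^{Cn}$ possibilities.
- The values of $a$ on $Q_l$ have at most $(2k+2)^n$ possibilities.

This proves (3). Since $4^lk^{-2}\ge k^8\ge\ln m$, Lemma 3.1 applies. Using $n\le n_l$, (2) and (1), these cells contribute at most
$$C\sum_l\sqrt{(n_l4^{-l}\ln k+k^{-2})\,W_l}\le C\sqrt{\ln k}.$$

Adding the contributions gives $T(a)\le C\sqrt D$ for every $a\in\mathcal N$. ∎

**Remark 3.1.** The exponent $1/4$ also appears in Seginer's bound for randomly signed matrices [18]. Theorem 5.2 shows that here the factor $(\ln\ln m)^{1/4}$ is necessary as well.

## 4 Lower Bound for Arbitrary Signs

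We return to a group $G$. The identity $(gt)(ht)^{-1}=gh^{-1}$ produces many products of units that land on the same coordinate. We want many of them to carry the same sign. The next lemma arranges this on a chain of scales, by an iteration in the manner of Szemerédi's cube lemma (see [9]). It does not look for a large subtable of constant sign, which is why it is inexpensive. We write $IK$ for the concatenation of two index words.

**Lemma 4.1.** *Let $n\ge2$, let $|G|=m\ge2^{3n^{2n}}$, and let $\tau:G\times G\to\{\pm1\}$. There are elements $u_{r,i}$ $(r,i\in[n])$ and $t$ of $G$ such that the products*
$$g_I=u_{1,i_1}u_{2,i_2}\cdots u_{n,i_n}\,t,\qquad I=(i_1,\dots,i_n)\in[n]^n,$$
*are distinct and have the following property. For all $0\le r\le n$ and $I,J\in[n]^r$, the sign $\tau(g_{IK},g_{JK})$ does not depend on $K\in[n]^{n-r}$.*

*Proof.* For $I\in[n]^r$ write $p_I=u_{1,i_1}\cdots u_{r,i_r}$, the empty product being the identity. We choose the elements $u_{r,i}$ and sets $S_r\subset G$ of density at least $2^{-3n^{2r}}$ inductively, so that:

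(a) the $p_I$ with $I\in[n]^r$ are distinct;

(b) for all $I,J\in[n]^r$, the function $s\mapsto\tau(p_Is,p_Js)$ is constant on $S_r$;

(c) if $r\ge1$, then $u_{r,i}S_r\subset S_{r-1}$ for all $i$.

Let $S_0$ be the larger level set of $s\mapsto\tau(s,s)$. For $r\ge1$ put $N=n^{2r}\ge4$. Choose $u_{r,1},\dots,u_{r,n}$ independently and uniformly in $G$, and let
$$S'=\{s\in G:u_{r,i}s\in S_{r-1}\text{ for all }i\}.$$
The expected density of $S'$ is $(|S_{r-1}|/m)^n\ge2^{-3n^{2r-1}}\ge2^{-3N/2}$.

Consider a coincidence $p_Iu_{r,i}=p_Ju_{r,j}$ with $I,J\in[n]^{r-1}$ and $(I,i)\ne(J,j)$. It is impossible if $i=j$, and it has probability $1/m$ otherwise. So (a) fails with probability at most $N/m\le N2^{-3N}\le2^{-2N}$. Hence some choice satisfies (a) and gives $S'$ density at least $2^{-3N/2}-2^{-2N}\ge2^{-2N}$.

The $N$ signs in (b) divide $S'$ into at most $2^N$ classes. Let $S_r$ be the largest class. This completes the induction.

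Finally take any $t\in S_n$. By (c), for every $K=(i_{r+1},\dots,i_n)$ the element $s_K=u_{r+1,i_{r+1}}\cdots u_{n,i_n}t$ lies in $S_r$. Since $g_{IK}=p_Is_K$, the required property follows from (b). ∎

Each of the scales in the lemma adds a constant to $\mu^2$.

**Theorem 4.1.** *Let $n\ge2$. If $G$ is a group of order $m\ge2^{3n^{2n}}$, then every sign table on $G$ satisfies $\mu(\sigma)^2\ge0.3\,n$.*

*Proof.* Extend the product complex-bilinearly to $\mathbb C^G$. A real matrix has the same operator norm over $\mathbb R$ and over $\mathbb C$. Writing $x=x'+\sqrt{-1}\,x''$ with $x',x''$ real, we get
$$|xy|\le\mu\,(|x'|+|x''|)\,|y|\le\sqrt2\,\mu\,|x||y|\qquad(x,y\in\mathbb C^G).\tag{4}$$

Apply Lemma 4.1 to $\tau(g,h)=\sigma(g,h^{-1})$. Let $\omega_{r,i}$ be independent and uniform on the unit circle, and put $\omega_I=\prod_r\omega_{r,i_r}$. Define
$$x=\sum_{I\in[n]^n}\omega_I\,e_{g_I},\qquad y=\sum_{J\in[n]^n}\overline{\omega_J}\,e_{g_J^{-1}} .$$
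Then $|x|^2=|y|^2=n^n$, and
$$xy=\sum_{I,J\in[n]^n}\omega_I\overline{\omega_J}\,\tau(g_I,g_J)\,e_{g_Ig_J^{-1}} .$$
This is a Laurent polynomial in the $\omega_{r,i}$ with vector coefficients. By Parseval's identity, $\mathbb E|xy|^2$ is the sum of the squared norms of its coefficients.

Fix $0\le r\le n$ and words $I,J\in[n]^r$ that differ in every position. The monomial $\omega_I\overline{\omega_J}$ determines $r$, $I$ and $J$. It arises exactly from the pairs $(IK,JK)$ with $K\in[n]^{n-r}$. For all these pairs $g_{IK}g_{JK}^{-1}=p_Ip_J^{-1}$, and by Lemma 4.1 their signs agree. So the coefficient of this monomial has norm $n^{n-r}$.

There are $(n(n-1))^r$ such pairs $(I,J)$. With (4), we obtain
$$2\mu^2\ge\frac{\mathbb E|xy|^2}{n^{2n}}\ge\sum_{r=0}^n\Big(1-\frac1n\Big)^r\ge(1-e^{-1})\,n\ge0.6\,n .\qquad∎$$

**Remark 4.1.** The theorem also holds for real coefficients with $|\sigma(g,h)|\ge1$. One applies Lemma 4.1 to their signs, and the selected coefficients then have norm at least $n^{n-r}$.

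## 5 The Best and the Typical Sign Table

We now answer the question of the introduction.

**Theorem 5.1.** *Let $G$ be a group whose order $m$ exceeds an absolute constant.*

1. *We have*
$$\frac13\Big(\frac{\ln\ln m}{\ln\ln\ln m}\Big)^{1/2}\le\mu^*(G)\le C(\ln m\,\ln\ln m)^{1/4}.$$
2. *If $G$ is abelian, the upper bound holds for some commutative sign table with an identity element. If $G=\mathbb Z_2^q$, this algebra can be chosen to contain the commutative quaternions as a subalgebra.*

*Proof.* (1) The largest $n$ with $2^{3n^{2n}}\le m$ is $(\frac12+o(1))\ln\ln m/\ln\ln\ln m$. Since $0.15>1/9$, Theorem 4.1 gives the lower bound. Theorem 3.1, applied to all cells, gives the upper bound.

(2) Order the nonzero elements of $G$. Apply Theorem 3.1 to the cells $(g,h)$ with $g,h\ne0$ and $g<h$, and fix signs that satisfy its bound. Extend them by
$$\sigma(h,g)=\sigma(g,h),\qquad\sigma(0,g)=\sigma(g,0)=\sigma(g,g)=1 .$$
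The algebra is commutative with identity $e_0$. The reflected cells contribute $T(y,x,z)$. By the Cauchy–Schwarz inequality, row $0$, column $0$ and the diagonal each contribute at most $1$. Hence $\mu\le2\|T\|+3$.

If $G=\mathbb Z_2^q$, replace the signs on one subgroup of order four by those of $\mathbb H$. This preserves commutativity and the identity, and it changes $\mu$ by at most $4$. ∎

By Proposition 2.1, a commutative associative table has $\mu\ge\sqrt{m/2}$. Part (2) shows that commutativity alone does not force this power of $m$. We next show that Theorem 3.1 cannot be improved.

**Theorem 5.2.** *Let $\sigma$ be a uniformly random sign table on $G$. The following hold with probability tending to $1$ as $m\to\infty$.*

1. *If $G=\mathbb Z_2^q$, then $c(\ln m\,\ln\ln m)^{1/4}\le\mu(\sigma)\le C(\ln m\,\ln\ln m)^{1/4}$.*
2. *If $G$ is any abelian group, then $\mu(\sigma)\ge c(\ln m)^{1/4}$.*

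*Proof.* (1) Only the lower bound is left to prove. We apply the second moment method to subspaces, as Green [10] does for cliques.

Let $j$ be the largest integer with $4^j\le jq/4$. Then $4^j\ge cq\ln q$, and $2j\le q/4$ for large $q$. Since $4^i/i$ is increasing, we also have $4^i\le iq/4$ for $1\le i\le j$.

Let $X$ count the $j$-dimensional subspaces $H$ with $\sigma=1$ on $(H\times H)\setminus\{(0,0)\}$. Let $\pi_i$ be the probability that two independent uniform $j$-dimensional subspaces meet in dimension $i$. The first has at most $2^{ij}$ subspaces of dimension $i$, and each of these lies in the second with probability at most $2^{-i(q-j)}$. Therefore
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\sum_{i=0}^j\pi_i\,2^{4^i-1}\le1+\sum_{i=1}^j2^{i(2j-q+q/4)}\le1+\sum_{i\ge1}2^{-iq/2}=1+o(1).$$
So such a subspace $H$ exists with probability $1-o(1)$. Taking $x=y=z=|H|^{-1/2}\mathbf 1_H$ gives
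$$\mu\ge(4^j-2)\,2^{-3j/2}\ge c(q\ln q)^{1/4}.$$

(2) Put $s=\lfloor(\frac12\log_2m)^{1/2}\rfloor$. Let $H$ be a largest subgroup of order at most $s$, and take $g\notin H$. The subgroup generated by $H$ and $g$ has order greater than $s$. So the cosets $H+ig$ with $0\le i<\lfloor s/|H|\rfloor$ are distinct. Their union $B$ satisfies $s/2\le|B|\le s$ and $|B+B|\le2|B|$.

Choose greedily at least $m/s^2$ disjoint translates $B+t$. The events that $\sigma=1$ on $(B+t)\times B$ are independent, and each has probability at least $2^{-s^2}\ge m^{-1/2}$. So one of them occurs with probability $1-o(1)$. The normalized indicators of $B+t$, $B$ and $B+B+t$ then give $\mu\ge\sqrt{|B|/2}\ge c(\ln m)^{1/4}$. ∎

The gap in Theorem 5.1 is related to an open problem in additive combinatorics. A *corner* is a triple $(g,h),(g+u,h),(g,h+u)$ with $u\ne0$. Jaber, Liu, Lovett, Ostuni and Sawhney [13] prove quasipolynomial bounds for corner-free sets, and they consider a power saving plausible over $\mathbb Z_2^s$. Such a saving would show that $\mu^*(\mathbb Z_2^q)$ lies between two powers of $\ln m$. The proof of this conditional statement is in Appendix B.

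**Proposition 5.1.** *Suppose there is $\eta>0$ such that, for all $s$, every corner-free subset of $\mathbb Z_2^s\times\mathbb Z_2^s$ has density at most $2^{-\eta s}$. Then there is $\gamma>0$ with $\mu^*(\mathbb Z_2^q)\ge q^{\gamma}$ for all large $q$.*

## 6 Conclusions

We asked how much the signs of a multiplication table can reduce the constant in $|xy|\le\mu|x||y|$, and with it the value of the all-ones instance. For a group of order $m$, signs reduce it from $\sqrt m$ to $O((\ln m\ln\ln m)^{1/4})$, and on abelian groups they can do so commutatively. No choice of signs keeps it bounded. We found the exact order for random signs on $\mathbb Z_2^q$. The order for the best signs remains open.

## Appendix A: Proofs for Section 2

**Proof of Proposition 2.1.** Let $W$ be a minimal nonzero left ideal, with orthonormal basis $z_1,\dots,z_w$. For a unit vector $y\in W$,
$$\sum_{i=1}^w\sum_{g\in G}\langle e_gy,z_i\rangle^2=\sum_{g\in G}|e_gy|^2=m .$$
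Each inner sum equals $\max_{|x|=1}\langle xy,z_i\rangle^2\le\mu^2$. Hence $\mu^2\ge m/w$.

By the theorems of Wedderburn and Frobenius, the algebra acts on $W$ as the full algebra of $r\times r$ matrices over a real division algebra of dimension $\delta\in\{1,2,4\}$. Thus $w=r\delta$ and $r^2\delta\le m$, which gives $w\le2\sqrt m$. In the commutative case $r=1$ and $\delta\le2$, so $w\le2$. ∎

**Proof of Proposition 2.2.** The objective equals $\operatorname{Re}((p_1p_2)p_3)$, where $p_s=\sum_ix^s_i$. We have $|p_s|\le\sqrt{n_s}$, and every element of modulus $\sqrt{n_s}$ arises from a constant vector $x^s$. Moreover
$$\operatorname{Re}(wp)=\sum_g\sigma(g,g^{-1})\,w_g\,p_{g^{-1}},$$
whose maximum over $|p|=1$ is $|w|$. This proves the first statement.

For $p=p_0+p_1\mathbf i+p_2\mathbf j+p_3\mathbf k\in\mathbb H$ with real coordinates, put $p_\pm=(p_0\pm p_2)+(p_1\pm p_3)\sqrt{-1}$. Both maps $p\mapsto p_\pm$ are homomorphisms to $\mathbb C$, and $|p|^2=\frac12(|p_+|^2+|p_-|^2)$. In particular $|p_\pm|^2\le2|p|^2$, so
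$$|pp'|^2=\tfrac12\big(|p_+p'_+|^2+|p_-p'_-|^2\big)\le2|p|^2|p'|^2 .$$
Equality holds for $p=p'=1+\mathbf j$. Hence $\mu=\sqrt2$. ∎

## Appendix B: Proof of Proposition 5.1

For $L\ge1$ put $s(L)=\lceil(L+2)/\eta\rceil$. Choose $A=A(\eta)\ge2$ such that $L+1+3s(L)\le AL/2$ for all $L\ge1$. Write $u_I=\sum_{i\in I}u_i$.

*Claim.* Let $G=\mathbb Z_2^q$ with $q\ge A^jL$, and let $S\subset G^2$ have density at least $2^{-L}$. Then there are $g,h\in G$ and linearly independent $u_1,\dots,u_j$ such that $(g+u_I,h+u_J)\in S$ for all disjoint $I,J\subset[j]$.

We use induction on $j$, the case $j=0$ being trivial. Write $G=G_1\oplus G_2$ with $\dim G_1=s=s(L)$. Over at least a $2^{-L-1}$ fraction of the points of $G_2^2$, the fibre of $S$ in $G_1^2$ has density at least $2^{-L-1}>2^{-\eta s}$. Each such fibre contains a corner.

There are at most $2^{3s}$ corners in $G_1^2$. So one corner lies in all fibres over a set $S'\subset G_2^2$ of density at least $2^{-L-1-3s}\ge2^{-AL/2}$. We have $\dim G_2\ge A^jL-AL/2\ge A^{j-1}(AL/2)$, so the induction hypothesis applies to $S'$. Adding the base point of the corner to $(g,h)$, and taking its difference as $u_j$, proves the claim.

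Apply the claim to the larger level set of $\sigma$, with $L=1$ and $j=3p$, where $p=\lfloor\frac13\log_Aq\rfloor$. Put
$$x=\sum_{|I|=p}e_{g+u_I},\qquad y=\sum_{|J|=p}e_{h+u_J},\qquad z=\sum_{|K|=2p}e_{g+h+u_K}.$$
A pair $(I,J)$ contributes to $\langle xy,z\rangle$ exactly when $I$ and $J$ are disjoint, and all such pairs have the same sign. Therefore
$$\mu(\sigma)\ge\frac{\binom{3p}{p}\binom{2p}{p}}{\binom{3p}{p}^{3/2}}\ge\frac{4^p}{2\sqrt p}\Big(\frac4{27}\Big)^{p/2}=\frac{(64/27)^{p/2}}{2\sqrt p}.$$
For a suitable $\gamma>0$, this is at least $q^\gamma$ for all large $q$. ∎
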